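# The exact price of convergence without Lagrange multipliers: a forward–backward algorithm and a matching lower bound in Hilbert space

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting algorithms minimize a sum $f+g$ of convex functions over a closed convex set $\Omega$ by using $\nabla f$, the proximal operator of $g$, and the projection onto $\Omega$. On regular problems, that is, those with a Lipschitz gradient and a Lagrange multiplier, several of them have worst-case error $O(1/k)$. We determine how much of this speed must be given up by an algorithm that also converges when no multiplier exists.

The absence of a multiplier is measured by a concave modulus $\psi$, with $\psi(t)/t\to\infty$ as $t\downarrow0$, which locally bounds the gain obtainable by violating the constraint by $t$. Every solvable problem has such a modulus. In an infinite-dimensional Hilbert space, we prove that some algorithm converges on all problems with modulus $\psi$ and has worst-case rate $\rho(k)$ on regular problems if and only if $\psi(1/k)=O(\rho(k))$.

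Sufficiency is shown by a linesearch forward–backward algorithm, which is given $\psi$ and converges strongly even if $\nabla f$ is only bounded on bounded sets. Necessity holds for all deterministic and randomized algorithms, already for affine objectives and bounded sets. The loss concerns worst-case guarantees only: a variant of our algorithm has error $O(1/k)$ on each regular problem, after a delay that cannot be bounded uniformly.

**MSC:** 65K05; 90C25; 90C60

**Keywords:** Forward–backward algorithm; Linesearch; Constraint qualification; Oracle complexity

## 1 Introduction

Let $H$ be a real separable Hilbert space. We consider the constrained minimization problem

$$\min_{x\in\Omega}F(x),\qquad F=f+g,\tag{1.1}$$

where $f$ is convex and differentiable, $g$ is proper, lower semicontinuous and convex, and $\Omega$ is closed and convex. For $\Omega=H$ the standard tool is the forward–backward algorithm. Bello Cruz and Nghia freed it from the Lipschitz constant of $\nabla f$ in the following way.

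**Algorithm 1.1** ([8]) Fix $\sigma>0$, $\theta\in(0,1)$, $\delta\in(0,\frac12)$ and $x^0\in\operatorname{dom}g$. Put

$$x^{k+1}=\operatorname{prox}_{\alpha_kg}\bigl(x^k-\alpha_k\nabla f(x^k)\bigr),$$

where $\alpha_k$ is the first of $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which $\alpha_k\|\nabla f(x^{k+1})-\nabla f(x^k)\|\le\delta\|x^{k+1}-x^k\|$.

To treat a constraint, Suantai, Noor, Kankam and Cholamjiak [21] followed two forward–backward steps by a correction and a projection onto $\Omega$. They proved weak convergence when the stepsizes stay away from zero and $\Omega\cap\operatorname{argmin}F\ne\emptyset$. The second hypothesis is much stronger than solvability of (1.1), since it says that zero is a Lagrange multiplier. Nonzero multipliers are allowed in the method of Davis and Yin.

**Algorithm 1.2** ([11]) Fix $\alpha>0$ and $z^0\in H$. Put

$$y^k=P_\Omega z^k,\qquad x^k=\operatorname{prox}_{\alpha g}\bigl(2y^k-z^k-\alpha\nabla f(y^k)\bigr),\qquad z^{k+1}=z^k+x^k-y^k.$$

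Primal–dual methods apply as well. They have ergodic error $O(1/k)$ [10], they admit a linesearch [15], and a recent version dispenses with Lipschitz continuity [3]. The convergence theorems for all these methods assume a multiplier.

This assumption can fail in simple cases. Minimize $X_{12}$ over positive semidefinite $2\times2$ matrices subject to $X_{11}=0$ and $X_{22}=1$. A violation $X_{11}=t$ lowers the objective by $\sqrt t$, whereas a multiplier would limit the gain to $O(t)$.

Several results are available without multipliers. Ryu, Liu and Yin [19] showed that, in finite dimensions and under strong duality, Douglas–Rachford splitting yields approximately feasible and approximately optimal points. Andrews, Carpentier and Taylor [1] analyzed augmented Lagrangian methods with diverging dual iterates. Penalty schemes and iterative regularization converge when their parameters are matched to the data [4, 6].

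On the negative side, Ouyang and Xu [18] proved that the order $1/k$ cannot be improved for bilinear saddle point problems. Zhang, Chen, Xu and Zhang [24] proved that zero-respecting methods cannot approximate the optimal value of convex simple bilevel problems within a uniform number of steps. Each of these lower bounds concerns a single class of problems.

A linesearch lets one algorithm handle irregular gradients without losing its order of convergence on regular ones. We ask whether the multiplier assumption can be relaxed in the same way. The answer is no, and the loss can be computed exactly.

Let $\mathcal P(\psi)$ be the class of solvable problems in which, near a solution, a violation $t$ gains at most $O(\psi(t))$. Say that an algorithm has rate $\rho$ if, on problems with a Lipschitz gradient and a multiplier, its error after $k$ oracle calls is $O(\rho(k))$. The constants may depend in any way on bounds for the Lipschitz constant and for the norms of a solution and a multiplier. Precise definitions are in Sect. 2. Throughout, $\nabla f$ is bounded on bounded sets.

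**Theorem 1.3** *Let $H$ be infinite-dimensional, let $\psi$ be a modulus (so $\psi$ is concave and $\psi(t)/t\to\infty$ as $t\downarrow0$), and let $\rho$ be a positive sequence. The following are equivalent:*

(i) *Some algorithm, possibly randomized, has rate $\rho$ and almost surely converges weakly on every problem in $\mathcal P(\psi)$.*

(ii) *Some deterministic algorithm has rate $\rho$ and converges strongly to the solution of least norm on every problem in $\mathcal P(\psi)$.*

(iii) $\psi(1/k)=O(\rho(k))$.

Statement (i) asks for no speed at all on problems without a multiplier. Mere convergence on them forces an algorithm to be slow on problems that have one. For instance, convergence for $\psi(t)=\sqrt t$ lowers the best rate from $1/k$ to exactly $1/\sqrt k$. The phenomenon resembles the cost of adaptation in nonparametric estimation [9, 14]. We know of no earlier result of this kind for constraint qualifications.

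Section 2 contains the definitions and two lemmas. Section 3 presents the algorithms and the lower bound; Theorem 1.3 follows from Theorems 3.5 and 3.7. Section 4 gives applications, and Sect. 5 concludes.

## 2 Preliminaries

We write $P_\Omega$, $d_\Omega$ and $N_\Omega$ for the projection, distance function and normal cone of $\Omega$. A *problem* is a triple $(f,g,\Omega)$ as in (1.1) such that:

- $f:H\to\mathbb R$, and $\nabla f$ is bounded on bounded sets;
- $v=\inf_\Omega F$ is finite and attained.

The solution set is denoted by $S_*$ and its element of least norm by $\bar x$. The *error* of a point is

$$\operatorname{err}(x)=\max\{F(x)-v,\ d_\Omega(x)\}.$$

We use the following definitions.

(1) A *modulus* is a continuous, concave, nondecreasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0$, $\psi(1)=1$ and $\psi(t)/t\to\infty$ as $t\downarrow0$. By concavity, $\psi(ct)\le\max\{1,c\}\psi(t)$ for $c\ge0$, and $\psi(t)\ge t$ on $[0,1]$.

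(2) A problem belongs to $\mathcal P(\psi)$ if there are $x_*\in S_*$ and $M>0$ such that

$$v-F(x)\le M\psi\bigl(d_\Omega(x)\bigr)\quad\text{whenever }\|x-x_*\|\le1.\tag{2.1}$$

(3) Let $B\ge1$. A problem is *$B$-regular* if $\nabla f$ is $B$-Lipschitz, some $x_*\in S_*$ has $\|x_*\|\le B$, and

$$v-F(x)\le B\,d_\Omega(x)\quad\text{for all }x\in H.\tag{2.2}$$

Condition (2.2) says that $x_*$ minimizes $F+Bd_\Omega$. By the sum rule, it holds exactly when there is a multiplier $\lambda\in N_\Omega(x_*)$ with $-\lambda\in\partial F(x_*)$ and $\|\lambda\|\le B$. A $B$-regular problem satisfies (2.1) with $M=B$ for every modulus.

(4) An *algorithm* chooses at step $k=1,2,\dots$ a query $(q^k,\alpha_k)\in H\times(0,\infty)$, receives

$$f(q^k),\quad\nabla f(q^k),\quad g(q^k),\quad\operatorname{prox}_{\alpha_kg}(q^k),\quad P_\Omega q^k,$$

and announces an output $x^k\in H$. Queries and outputs are arbitrary measurable functions of the answers received so far and of a random seed. Convergence always refers to $(x^k)$.

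(5) An algorithm has *rate $\rho$* if for every $B\ge1$ there is $C(B)\ge1$ such that, for every $B$-regular problem and every $k\ge C(B)$,

$$\operatorname{err}(x^k)\le C(B)\rho(k)\quad\text{with probability at least }3/4.\tag{2.3}$$

Condition (2.1) is related to the variational source conditions of regularization theory, for which an analogue of part (i) below is known [12].

**Lemma 2.1**

(i) *Every problem belongs to $\mathcal P(\psi)$ for some modulus $\psi$.*

(ii) *If* (2.1) *holds, then for all $x\in H$ and $N\ge1$,*

$$v-F(x)\le M\psi(1/N)\max\{1,\ \|x-x_*\|,\ Nd_\Omega(x)\}.$$

*Proof* (i) Fix $x_*\in S_*$ and put

$$\Delta(t)=\sup\{v-F(x):\|x-x_*\|\le1,\ d_\Omega(x)\le t\}.$$

This function is concave and nondecreasing, with $\Delta(0)=0$. It is finite because $F$ has a continuous affine minorant. The ball is weakly compact, and $F$ and $d_\Omega$ are weakly lower semicontinuous, so $\Delta(t)\to0$ as $t\downarrow0$. Take $\psi(t)=(\Delta(t)+\sqrt t)/(\Delta(1)+1)$.

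(ii) Let $r=\max\{1,\|x-x_*\|\}$ and $x'=x_*+(x-x_*)/r$. Convexity gives $v-F(x)\le r(v-F(x'))$ and $d_\Omega(x')\le d_\Omega(x)/r$. Hence

$$v-F(x)\le rM\psi\bigl(d_\Omega(x)/r\bigr)\le rM\psi(1/N)\max\{1,Nd_\Omega(x)/r\}.\qquad\square$$

**Lemma 2.2** ([7, Theorem 23.44]) *Let $T$ be a maximal monotone operator on a Hilbert space. For $\mu\in(0,1)$, let $\zeta_\mu$ be the unique solution of $0\in T\zeta+\mu\zeta$. If $T$ has a zero, then $\zeta_\mu$ converges strongly to the zero of least norm as $\mu\downarrow0$. Otherwise $\|\zeta_\mu\|\to\infty$.*

We also need two standard facts [7]. The function $\frac12d_\Omega^2$ is convex and has the $1$-Lipschitz gradient $\mathrm{Id}-P_\Omega$. A convex function $h$ with $L$-Lipschitz gradient satisfies

$$h(x)\ge h(u)+\langle\nabla h(u),x-u\rangle+\frac1{2L}\|\nabla h(x)-\nabla h(u)\|^2.\tag{2.4}$$

## 3 Main results

We begin with an inner routine for minimizing $h+g$, where $h:H\to\mathbb R$ is convex and differentiable.

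**Algorithm 3.1** Given $h$, $w\in H$ and $\mu,\varepsilon>0$, set $x=z=w$, $A=0$ and $\alpha=4/\mu$.

*Step 1.* With $\tau=\alpha/(A+\alpha)$, compute the trial points

$$y=(1-\tau)x+\tau z,\qquad z'=\operatorname{prox}_{\alpha g}\bigl(z-\alpha\nabla h(y)\bigr),\qquad x'=(1-\tau)x+\tau z'.$$

*Step 2.* If

$$\alpha\langle\nabla h(x')-\nabla h(y),z'-z\rangle\le\tfrac12\|z'-z\|^2+\alpha\varepsilon,\tag{3.1}$$

accept the trial and replace $(x,z,A,\alpha)$ by $(x',z',A+\alpha,2\alpha)$. Otherwise replace $\alpha$ by $\alpha/2$.

*Step 3.* If $A\ge4/\mu$, return $x$. Otherwise go to Step 1.

*Remark 3.2* Step 1 is the accelerated scheme of [5, 22], and the tolerance in (3.1) is the device of Nesterov's universal method [17]. The next lemma adapts their analysis.

**Lemma 3.3** *Suppose that $\nabla h$ is bounded on bounded sets and that $\Phi=h+g$ has a minimizer. Then Algorithm 3.1 stops, and the returned point satisfies*

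$$\Phi(x)\le\Phi(u)+\frac\mu8\|w-u\|^2+\varepsilon\quad\text{for all }u\in H.\tag{3.2}$$

*If $\nabla h$ is $L$-Lipschitz with $L\ge\mu$, then at most $30\sqrt{L/\mu}$ trials are made.*

*Proof* Let $u\in\operatorname{dom}g$, and consider an accepted trial. Put $A'=A+\alpha$ and $\ell=h(y)+\langle\nabla h(y),\cdot-y\rangle$, so that $\ell\le h$. Convexity gives

$$h(x')\le\ell(x')+\langle\nabla h(x')-\nabla h(y),x'-y\rangle.$$

We have $A'(x'-y)=\alpha(z'-z)$ and $A'x'=Ax+\alpha z'$. Therefore (3.1) yields

$$A'\Phi(x')\le A\Phi(x)+\alpha(\ell+g)(z')+\tfrac12\|z'-z\|^2+\alpha\varepsilon,$$

where $A\Phi(x)$ is read as $0$ when $A=0$. The point $z'$ minimizes the $1$-strongly convex function $\alpha(\ell+g)+\frac12\|\cdot-z\|^2$. Hence

$$A'\Phi(x')+\tfrac12\|z'-u\|^2\le A\Phi(x)+\tfrac12\|z-u\|^2+\alpha\bigl(\Phi(u)+\varepsilon\bigr).$$

Summing over accepted trials, we find that at all times

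$$A\bigl(\Phi(x)-\Phi(u)-\varepsilon\bigr)+\tfrac12\|z-u\|^2\le\tfrac12\|w-u\|^2.\tag{3.3}$$

This gives (3.2) once $A\ge4/\mu$.

To prove termination, let $u$ minimize $\Phi$. While the routine runs, $A<4/\mu$ and $\alpha\le8/\mu$. By (3.3) the points $z$ stay in a bounded set, and so do their convex combinations $x$ and $y$. Since $u=\operatorname{prox}_{\alpha g}(u-\alpha\nabla h(u))$,

$$\|z'-u\|\le\|z-u\|+\alpha\|\nabla h(y)-\nabla h(u)\|.$$

Thus all trial points lie in a bounded set, and $\|\nabla h(x')-\nabla h(y)\|\le G$ for some $G>0$. By Young's inequality, (3.1) holds whenever $\alpha\le2\varepsilon/G^2$. So $\alpha$ never falls below $\min\{4/\mu,\varepsilon/G^2\}$, and the routine stops.

Now let $\nabla h$ be $L$-Lipschitz. Then (3.1) holds whenever $2L\alpha^2\le A+\alpha$. We claim that every accepted trial satisfies $A'\le8L\alpha^2$. There are three cases.

- If it is the very first trial, then $A'=\alpha=4/\mu$, and the claim follows from $L\ge\mu$.
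- If the preceding trial was rejected, then $2L(2\alpha)^2>A+2\alpha\ge A'$.
- If the preceding trial was accepted, then $\alpha\le2A$ and, by induction, $A\le2L\alpha^2$. Hence $A'\le6L\alpha^2$.

It follows that $\sqrt{A'}-\sqrt A\ge\alpha/(2\sqrt{A'})\ge1/\sqrt{32L}$. The number $J$ of accepted trials is therefore at most $1+\sqrt{128L/\mu}$. If $J'$ trials are rejected, the last accepted stepsize is $(4/\mu)2^{J-1-J'}$. By the claim it is at least $1/(8L)$. Consequently

$$J+J'\le2J-1+\log_2(32L/\mu)\le30\sqrt{L/\mu}.\qquad\square$$

The outer loop combines a quadratic penalty with Tikhonov regularization, in the tradition of [6, 13]. The new ingredient is the factor $\omega_n$. It remains bounded on regular problems, and it increases the regularization when the observed values indicate that no multiplier exists.

**Algorithm 3.4** Given a modulus $\psi$, set $\psi_n=\psi(2^{-n})$, $w^0=0$, $\omega_1=1$ and $n=1$.

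*Step 1.* Put

$$\mu_n=\min\bigl\{\omega_n\psi_n,\sqrt{\psi_n}\bigr\},\qquad h_n(x)=f(x)+\frac{\mu_n}2\bigl(\|x\|^2+4^nd_\Omega(x)^2\bigr).$$

*Step 2.* Let $w^n$ be the point returned by Algorithm 3.1 with $(h,w,\mu,\varepsilon)=(h_n,w^{n-1},\mu_n,\mu_n/n)$.

*Step 3.* Put

$$\omega_{n+1}=\max\Bigl\{\omega_n,\ \max_{1\le i\le n}\frac{F(w^n)-F(w^i)}{2^{-i}+\mu_n}\Bigr\}.$$

Increase $n$ by one and return to Step 1.

We have $\nabla h_n(x)=\nabla f(x)+\mu_nx+4^n\mu_n(x-P_\Omega x)$. So a trial costs three queries, and Step 3 costs one. The output $x^k$ is the last point $w^n$ available after $k$ queries.

**Theorem 3.5** *Let $\psi$ be a modulus. On every problem in $\mathcal P(\psi)$, the outputs of Algorithm 3.4 converge strongly to $\bar x$. Moreover, the algorithm has rate $\psi(1/k)$.*

*Proof* Note that $2^{-n}\le\psi_n\le\mu_n\le\sqrt{\psi_n}\to0$. Each $h_n+g$ is strongly convex, so Lemma 3.3 applies at every stage. Put

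$$r_n^2=\|w^n\|^2+4^nd_\Omega(w^n)^2.$$

For $u\in S_*$, inequality (3.2) becomes

$$\frac{F(w^n)-v}{\mu_n}+\frac12r_n^2\le\frac12\|u\|^2+\frac18\|w^{n-1}-u\|^2+\frac1n.\tag{3.4}$$

*Boundedness.* Let (2.1) hold with $\|x_*\|\le R$. Lemma 2.1(ii) with $N=2^n$ gives

$$v-F(w^n)\le M\psi_n(1+R+r_n).\tag{3.5}$$

Insert this into (3.4) with $u=x_*$, and use $\psi_n\le\mu_n$ and $Mr_n\le\frac18r_n^2+2M^2$. We obtain

$$\tfrac38r_n^2\le\tfrac14\|w^{n-1}\|^2+c_0,\qquad c_0=M(1+R)+2M^2+R^2+1.$$

By induction, $r_n^2\le8c_0$ for all $n\ge1$. Returning to (3.4) and (3.5), we find $c\ge1$, depending only on $M$ and $R$, such that

$$r_n\le c,\qquad d_\Omega(w^n)\le c2^{-n},\qquad-c\psi_n\le F(w^n)-v\le c\mu_n.\tag{3.6}$$

In particular, $F(w^n)\to v$, and every weak cluster point of $(w^n)$ lies in $S_*$.

*Convergence.* We claim that

$$\limsup_{n\to\infty}\frac{v-F(w^n)}{\mu_n}\le0.\tag{3.7}$$

If $\omega_n\to\infty$, then $\psi_n/\mu_n\to0$, and (3.7) follows from (3.6). Otherwise the nondecreasing sequence $(\omega_n)$ is bounded by some $\omega$, and Step 3 gives

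$$F(w^n)-F(w^i)\le\omega(2^{-i}+\mu_n)\quad\text{for }n\ge i\ge1.$$

Letting $n\to\infty$, we get $v-F(w^i)\le\omega2^{-i}$. Since $2^{-i}/\mu_i\le2^{-i}/\psi_i\to0$, the claim holds in this case too.

Now take $u=\bar x$ in (3.4). By (3.7),

$$\|w^n-\bar x\|^2+2\langle\bar x,w^n-\bar x\rangle=\|w^n\|^2-\|\bar x\|^2\le\tfrac14\|w^{n-1}-\bar x\|^2+o(1).$$

We have $\langle\bar x,u-\bar x\rangle\ge0$ for all $u\in S_*$, so $\liminf_n\langle\bar x,w^n-\bar x\rangle\ge0$. Thus the finite number $\limsup_n\|w^n-\bar x\|^2$ is at most a quarter of itself. Hence $w^n\to\bar x$.

*Rate.* Let the problem be $B$-regular. Then (3.6) holds with $c=c(B)$. Together with (2.2), it gives

$$F(w^n)-F(w^i)\le c\mu_n+Bc\,2^{-i}.$$

So $\omega_n\le Bc$ for all $n$, and $\operatorname{err}(w^n)\le Bc^2\psi_n$.

The gradient of $h_n$ has Lipschitz constant $L=B+\mu_n(1+4^n)$, and $L/\mu_n\le(B+2)4^n$. By Lemma 3.3, the first $n$ stages use at most $c'2^n$ queries, where $c'=c'(B)\ge1$. For $k\ge2c'$, the last completed stage therefore satisfies $n\ge1$ and $2^{-n}\le2c'/k$. We conclude that

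$$\operatorname{err}(x^k)\le Bc^2\psi(2c'/k)\le2Bc^2c'\,\psi(1/k).\qquad\square$$

*Remark 3.6* A prescribed sequence $\omega_n\to\infty$ would also give convergence, but the error bound would lose an unbounded factor. Step 3 is what reaches the boundary case of Theorem 1.3. No lower bound on the stepsizes is assumed.

Next we show that this rate cannot be improved. Call a problem *linear* if $f$ is affine, $g$ is the indicator function of a closed convex set $D$, and both $D$ and $\Omega$ lie in the ball of radius $3$ about the origin.

**Theorem 3.7** *Let $H$ be infinite-dimensional, let $\psi$ be a modulus, and let $\rho$ be a positive sequence with*

$$\liminf_{k\to\infty}\frac{\rho(k)}{\psi(1/k)}=0.\tag{3.8}$$

*Suppose that an algorithm has rate $\rho$, where* (2.3) *is required only for linear problems. Then there is a linear problem in $\mathcal P(\psi)$ on which, with probability at least $1/4$, the sequence $(x^k)$ has no weak limit and*

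$$\limsup_{k\to\infty}\operatorname{dist}(x^k,S_*)\ge5/6.$$

The problem will offer a sequence of apparent gains $a_j=\psi(1/N_j)$. During $N_j$ queries it looks like a regular problem in which the gain $a_j$ is real, and whose regularity constant was fixed before $N_j$ was chosen. A fast algorithm must collect each gain, and doing so moves one coordinate back and forth.

The hiding mechanism is a chain of coordinates in the tradition of [16]. Dividing odd and even links between two oracles comes from [2, 23], and the use of margins against randomization comes from [23].

*Proof* **Step 1: the parameters.** Put $m_0=1$, $\pi_1=1$ and $a_{-1}=1$. Suppose that an odd integer $m_j$ and positive weights $\pi_1,\dots,\pi_{m_j}$ have been defined. Let

$$\Lambda_j=\Bigl(\sum_{i=1}^{m_j}\pi_i^{-2}\Bigr)^{1/2},\qquad C_j=C(\Lambda_j+3).$$

Choose an integer $N_j\ge C_j$ such that $a_j=\psi(1/N_j)$ and $\varepsilon_j=C_j\rho(N_j)$ satisfy

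$$6(1+\Lambda_j)\varepsilon_j\le a_j,\qquad\Lambda_j\le a_jN_j,\qquad a_j^2\sum_{i=1}^{m_j}\pi_i^2\le1,\qquad a_j\le\frac{a_{j-1}}3.\tag{3.9}$$

By (3.8), the first condition holds for infinitely many integers. The others hold for all large integers, because $N\psi(1/N)\to\infty$ and $\psi(1/N)\to0$. Now define

$$m_{j+1}=m_j+2N_j,\qquad\pi_{m_j+1}=\frac1{a_j},\qquad\pi_i=\frac1{a_j\sqrt{2N_j}}\quad(m_j+2\le i\le m_{j+1}).$$

Then $a_j\downarrow0$ and $N_j\uparrow\infty$. By (3.9),

$$\Lambda_{j+1}\le\bigl(\Lambda_j^2+4a_j^2N_j^2\bigr)^{1/2}\le3a_jN_j,\qquad a_j^2\sum_{i=1}^{m_{j+1}}\pi_i^2\le3.\tag{3.10}$$

Finally, fix $\sigma_1>\sigma_2>\dots>0$ with $\sum_i\pi_i^2\sigma_i^2\le1$.

**Step 2: the problems.** Let $e_0,e_1,\dots$ be an orthonormal sequence, to be chosen in Step 5. Put

$$p(x)=\langle x,e_0\rangle,\qquad s_i(x)=\frac{\langle x,e_i\rangle}{\pi_i}-\sigma_i\quad(i\ge1),\qquad x^\circ=\sum_{i\ge1}\pi_i\sigma_ie_i.$$

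For $i\ge1$, let $(\mathrm K_i)$ be the condition

$$s_i(x)\le s_{i+1}(x),\quad\text{and, if }i=m_j,\text{ also}\quad s_i(x)\le\frac{a_j}3\bigl(2+(-1)^jp(x)\bigr).$$

For $1\le n\le\infty$, define

$$\begin{aligned}D_n&=\{x:\|x\|\le3,\ |p(x)|\le1,\ (\mathrm K_i)\text{ holds for all odd }i\le n\},\\ \Omega_n&=\{x:\|x\|\le3,\ (\mathrm K_i)\text{ holds for all even }i\le n\}.\end{aligned}$$

Let $Q_n$ be the linear problem with $f=-s_1$, $D=D_n$ and $\Omega=\Omega_n$. For finite $n$, it involves only $e_0,\dots,e_{n+1}$.

Let $x\in D_n$ and $b=x-P_{\Omega_n}x$. For odd $l\le n$ we have $s_l(x)-s_{l+1}(x)\le0$. For even $l\le n$ we have

$$s_l(x)-s_{l+1}(x)\le\frac{\langle b,e_l\rangle}{\pi_l}-\frac{\langle b,e_{l+1}\rangle}{\pi_{l+1}}.$$

Suppose that $m_j\le n$, and sum over $l<m_j$. Each index occurs at most once on the right. The Cauchy–Schwarz inequality and $(\mathrm K_{m_j})$ therefore give

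$$s_1(x)\le s_{m_j}(x)+\Lambda_jd_{\Omega_n}(x)\le a_j+\Lambda_jd_{\Omega_n}(x).\tag{3.11}$$

**Step 3: $Q_\infty$ belongs to $\mathcal P(\psi)$.** At a feasible point of $Q_\infty$, the sequence $(s_i(x))$ is nondecreasing and $s_{m_j}(x)\le a_j\to0$. Hence $s_i(x)\le0$ for all $i$. The point $x^\circ$ is feasible and has $s_i(x^\circ)=0$ for all $i$. So the optimal value is $0$, and every $s_i$ vanishes on the solution set $S_*$ of $Q_\infty$.

Let $x\in D_\infty$ and $t=d_{\Omega_\infty}(x)$. If $1/N_{j+1}\le t\le1/N_j$, then (3.10), (3.11) and the concavity of $\psi$ give

$$s_1(x)\le a_{j+1}+3\psi(1/N_j)N_jt\le4\psi(t).$$

If $t\ge1/N_0$, then $s_1(x)\le a_0\le\psi(t)$. If $t=0$, then $s_1(x)\le0$. Thus (2.1) holds with $M=4$.

**Step 4: accurate points of the truncated problems.** Let $n_j=m_{j+1}-1$, so that $n_j\ge N_j$. By (3.10), the point

$$x^\circ+(-1)^je_0+a_j\sum_{i=1}^{m_{j+1}}\pi_ie_i$$

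has norm at most $3$. At this point $p=(-1)^j$, and $s_i=a_j$ for $i\le m_{j+1}$. Since $a_j\le a_l/3$ for $l<j$, it is feasible for $Q_{n_j}$. By (3.11), it is optimal with value $-a_j$, and $Q_{n_j}$ is $(\Lambda_j+3)$-regular.

Suppose that $x$ has error at most $\varepsilon_j$ in $Q_{n_j}$. Then $x\in D_{n_j}$ and $s_1(x)\ge a_j-\varepsilon_j$. By (3.9) and (3.11),

$$s_{m_j}(x)\ge a_j-(1+\Lambda_j)\varepsilon_j\ge\tfrac56a_j.$$

Since $m_j$ is odd, $x$ satisfies both inequalities in $(\mathrm K_{m_j})$. They give

$$(-1)^jp(x)\ge\tfrac12,\qquad\pi_{m_j+1}s_{m_j+1}(x)\ge\tfrac56.\tag{3.12}$$

The second inequality says that $\langle x-u,e_{m_j+1}\rangle\ge5/6$ for every $u\in S_*$. Hence it implies $\operatorname{dist}(x,S_*)\ge5/6$.

**Step 5: hiding the truncation.** Put $\kappa_i=\frac12\pi_i\min_{1\le l\le i}(\sigma_l-\sigma_{l+1})$. If $|\langle x,e_r\rangle|\le\kappa_r$ for $r=i,i+1$, then $s_i(x)\le s_{i+1}(x)$ and $s_i(x)\le0$. We deduce the following.

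$(\ast)$ *If $l\ge1$ and $|\langle q,e_i\rangle|\le\kappa_i$ for all $i>l$, then all problems $Q_n$ with $l\le n\le\infty$ give the same answer to a query at $q$.*

Indeed, let $\hat q=P_{D_l}q$, let $i>l$ be odd, and let $r\in\{i,i+1\}$. The coordinate along $e_r$ enters the definition of $D_l$ only through the norm bound. Hence $|\langle\hat q,e_r\rangle|\le|\langle q,e_r\rangle|$; otherwise, replacing this coordinate of $\hat q$ by that of $q$ would give a closer point of $D_l$. As $|p(\hat q)|\le1$, the point $\hat q$ satisfies $(\mathrm K_i)$.

Thus $\hat q\in D_\infty\subset D_n\subset D_l$, and so $P_{D_n}q=\hat q$. The same argument with even $i$ gives $P_{\Omega_n}q=P_{\Omega_l}q$. Both $g(q)$ and $\operatorname{prox}_{\alpha g}(q)$ are determined by $q$ and $P_{D_n}q$, and $f$ does not depend on $n$. This proves $(\ast)$.

Consider the *auxiliary run* of the algorithm in which the $l$th query is answered according to $Q_l$. Its queries $q^1,\dots,q^{i-1}$ depend only on the seed and on $e_0,\dots,e_{i-1}$.

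Fix orthonormal vectors $e_0,e_1$. For $i=2,3,\dots$ in turn, choose $R_i>0$ with

$$\Pr\Bigl[\max_{l<i}\|q^l\|>R_i\Bigr]\le2^{-i-3}.$$

Take a finite orthonormal set $E_i$, orthogonal to $e_0,e_1,E_2,\dots,E_{i-1}$, with at least $2^{i+3}iR_i^2/\kappa_i^2$ elements. Draw $e_i$ uniformly from $E_i$, independently of the seed and of the earlier draws.

By Bessel's inequality, a vector $q$ of norm at most $R_i$ has $|\langle q,e\rangle|>\kappa_i$ for at most $R_i^2/\kappa_i^2$ elements $e\in E_i$. Therefore the event

$$\mathcal G=\bigl\{|\langle q^l,e_i\rangle|\le\kappa_i\text{ for all }1\le l<i\bigr\}$$

has probability at least $1-\sum_{i\ge2}2^{-i-2}=7/8$. On $\mathcal G$, induction and $(\ast)$ show that the run on $Q_n$, with the same seed, coincides with the auxiliary run during the first $n$ steps. For $n=\infty$, the two runs coincide throughout.

**Step 6: conclusion.** Let $\mathcal E_j$ be the event that $\mathcal G$ occurs and the auxiliary output $x^{N_j}$ satisfies (3.12). For every realization of $(e_i)$, Step 4 allows us to apply (2.3) to $Q_{n_j}$ at time $N_j\le n_j$. Hence

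$$\Pr(\mathcal E_j)\ge\tfrac34-\tfrac18=\tfrac58.$$

By the reverse Fatou lemma, with probability at least $5/8$ the event $\mathcal E_j$ occurs for infinitely many even $j$. The same holds for odd $j$, so both happen with probability at least $1/4$.

By Fubini's theorem, we can fix $(e_i)$ so that this probability, taken over the seed alone, is at least $1/4$. For the resulting problem $Q_\infty$, both assertions follow from (3.12). $\square$

*Remark 3.8* Theorem 3.5 gives (iii)$\Rightarrow$(ii) in Theorem 1.3, and Theorem 3.7 gives (i)$\Rightarrow$(iii). The implication (ii)$\Rightarrow$(i) is immediate. All problems in the last proof have a constant gradient and lie in one ball, so knowing a Lipschitz constant or a diameter would not help the algorithm.

The constants in (2.3) are uniform over all $B$-regular problems. Our last algorithm shows that this uniformity is essential to the lower bound. Its switching rule is modeled on Hodges' superefficient estimator.

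**Algorithm 3.9** Given a modulus $\psi$, set $\tilde w^0=0$. For $n=1,2,\dots$, do the following.

*Step 1.* Compute $w^n$ by Algorithm 3.4.

*Step 2.* Compute $\tilde w^n$ from $\tilde w^{n-1}$ by Steps 1 and 2 of Algorithm 3.4, with $\mu_n$ replaced by $2^{-n}$. Put

$$\tilde r_n=\bigl(\|\tilde w^n\|^2+4^nd_\Omega(\tilde w^n)^2\bigr)^{1/2},\qquad\gamma_n=1+\max_{1\le i\le n}\tilde r_i.$$

*Step 3.* Take $\tilde w^n$ as the current output if $\|\tilde w^n-w^n\|\le1/\gamma_n$, and take $w^n$ otherwise.

**Theorem 3.10** *Both conclusions of Theorem 3.5 hold for Algorithm 3.9. In addition, for each $B\ge1$ there is $C'(B)$ such that, on every $B$-regular problem, $\operatorname{err}(x^k)\le C'(B)/k$ for all $k$ beyond an index that depends on the problem.*

*Proof* We first show that, on any problem, boundedness of $(\tilde r_n)$ implies $\tilde w^n\to\bar x$. Let $u^n$ minimize

$$\Phi_n=F+2^{-n-1}\|\cdot\|^2+2^{n-1}d_\Omega^2.$$

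The last term has the $2^n$-Lipschitz gradient $\lambda_n(x)=2^n(x-P_\Omega x)$. The optimality condition at $u^n$ and (2.4) give

$$\Phi_n(x)-\Phi_n(u^n)\ge2^{-n-1}\bigl(\|x-u^n\|^2+\|\lambda_n(x)-\lambda_n(u^n)\|^2\bigr).$$

Combining this with (3.2), we get

$$\|\tilde w^n-u^n\|^2+\|\lambda_n(\tilde w^n)-\lambda_n(u^n)\|^2\le\tfrac14\|\tilde w^{n-1}-u^n\|^2+\tfrac2n.\tag{3.13}$$

Put $\zeta^n=(u^n,\lambda_n(u^n))$ and $r=\sup_n\tilde r_n$. The pair $(\tilde w^n,\lambda_n(\tilde w^n))$ has norm $\tilde r_n$, so (3.13) yields

$$\|\zeta^n\|\le r+\tfrac12(r+\|\zeta^n\|)+\sqrt2.$$

Thus $(\zeta^n)$ is bounded. The operator

$$T(x,\lambda)=\bigl(\partial F(x)+\lambda\bigr)\times\bigl(N_\Omega^{-1}(\lambda)-x\bigr)$$

is maximal monotone, being the sum of a maximal monotone operator and a bounded skew operator. The optimality condition at $u^n$ gives $0\in T\zeta^n+2^{-n}\zeta^n$. By Lemma 2.2, $T$ has a zero, and $(\zeta^n)$ converges to the zero of least norm.

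The zeros of $T$ are the saddle points of $F(x)+\langle\lambda,x\rangle-\sup_{y\in\Omega}\langle\lambda,y\rangle$. They therefore form the product of $S_*$ and the dual solution set, and so $u^n\to\bar x$. Now (3.13) shows that the finite number $\limsup_n\|\tilde w^n-\bar x\|$ is at most half of itself. Hence $\tilde w^n\to\bar x$.

Let the problem belong to $\mathcal P(\psi)$, so that $w^n\to\bar x$. If $\gamma_n\to\infty$, the outputs converge to $\bar x$ because they are within $1/\gamma_n$ of $w^n$. Otherwise $(\tilde r_n)$ is bounded, and both candidates converge to $\bar x$.

Finally, let the problem be $B$-regular. By (2.2), inequality (3.5) holds for $\tilde w^n$ with $M=R=B$ and with $2^{-n}$ in place of $\psi_n$. The derivation of (3.6) then gives $\tilde r_n\le c$ and $\operatorname{err}(\tilde w^n)\le c2^{-n}$, where $c=c(B)$.

As before, the first $n$ stages cost at most $c'(B)2^n$ queries. Both candidates have error at most a constant, depending only on $B$, times $\psi_n$. So the algorithm has rate $\psi(1/k)$. Moreover, $(\gamma_n)$ is bounded and both candidates tend to $\bar x$. Hence $\tilde w^n$ is selected for all large $n$, which gives the last assertion. $\square$

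In infinite dimensions, the index in Theorem 3.10 cannot be bounded by any function of $B$. Such a bound would give rate $1/k$, contrary to Theorem 3.7.

## 4 Applications

We first consider the Hölder moduli $\psi_\theta(t)=t^\theta$ with $0<\theta<1$. They arise in semidefinite programming, including positive semidefinite matrix completion. There $g$ is the indicator function of the semidefinite cone and $\Omega$ is affine.

By Sturm's error bound [20], on bounded subsets of the cone the distance to the feasible set is $O(d_\Omega^\theta)$ for some $\theta\in(0,1)$. Since $f$ is Lipschitz on bounded sets, every solvable problem of this type belongs to some $\mathcal P(\psi_\theta)$, and Theorem 3.5 applies to it. For the full Hölder classes we obtain the following.

**Corollary 4.1** *Let $H$ be infinite-dimensional and let $r>0$.*

(i) *For $0<\theta<1$, an algorithm with rate $k^{-r}$ that almost surely converges weakly on all of $\mathcal P(\psi_\theta)$ exists if and only if $r\le\theta$.*

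(ii) *A single algorithm converges strongly to a solution on all of $\bigcup_{0<\theta<1}\mathcal P(\psi_\theta)$. No algorithm with this property has rate $k^{-r}$.*

*Proof* Part (i) is Theorem 1.3. For (ii), use Algorithm 3.4 with the modulus given by $\psi(t)=2/(2-\ln t)$ on $(0,1]$ and $\psi(t)=1$ for $t>1$. We have $t^\theta=O(\psi(t))$ on $(0,1]$ for every $\theta>0$, so $\mathcal P(\psi)$ contains the union. The last statement follows from (i) with $\theta<r$. $\square$

The lower bound also applies to existing methods, whose complexity estimates thereby produce counterexamples to convergence. We illustrate this with Algorithm 1.2. The modulus below may be as close to linear as we wish, for example $\psi(t)=t(1-\ln t)$ on $(0,1]$.

**Corollary 4.2** *Let $H$ be infinite-dimensional. For every modulus $\psi$ and every $\alpha>0$, there is a linear problem in $\mathcal P(\psi)$ on which the sequence $(x^k)$ of Algorithm 1.2, started at $z^0=0$, has no weak limit.*

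*Proof* Consider a $B$-regular linear problem, with a solution $x_*$ and a multiplier $\lambda$ of norm at most $B$. Since $f$ is affine, $x^k=\operatorname{prox}_{\alpha F}(2y^k-z^k)$, so the iteration is Douglas–Rachford splitting. We have

$$\alpha\bigl(F(x^k)-v\bigr)\le\langle2y^k-z^k-x^k,x^k-x_*\rangle,\qquad0\le\langle z^k-y^k,y^k-x_*\rangle.$$

Adding these inequalities gives

$$\alpha\bigl(F(x^k)-v\bigr)\le\langle z^k-z^{k+1},z^{k+1}-x_*\rangle\le\tfrac12\|z^k-x_*\|^2-\tfrac12\|z^{k+1}-x_*\|^2.$$

Hence the average $\hat x^k=\frac1k\sum_{i=0}^{k-1}x^i$ satisfies $F(\hat x^k)-v\le B^2/(2\alpha k)$.

The map $z^k\mapsto z^{k+1}$ is nonexpansive and fixes $x_*+\alpha\lambda$, so $\|z^k\|\le2(1+\alpha)B$. The point $\hat x^k-z^k/k$ is the average of $y^0,\dots,y^{k-1}$ and lies in $\Omega$. Thus $d_\Omega(\hat x^k)\le2(1+\alpha)B/k$.

An iteration costs three queries, so the algorithm that outputs these averages has rate $1/k$ on linear problems. By Theorem 3.7, the averages have no weak limit on some linear problem in $\mathcal P(\psi)$. Then $(x^k)$ has none either. $\square$

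## 5 Conclusion

For constrained convex minimization in an infinite-dimensional Hilbert space, convergence on the class $\mathcal P(\psi)$ is compatible with the worst-case rate $\psi(1/k)$ on regular problems, and with no better rate. A linesearch forward–backward algorithm that is given $\psi$ attains this rate, and its strong convergence does not require a Lipschitz gradient. No algorithm with worst-case rate $1/k$ converges on any of these classes. The order $1/k$ can still be recovered on each regular problem after a problem-dependent delay.

Our rate estimates assume a Lipschitz gradient, and our lower bound uses infinitely many dimensions. We have not determined the trade-off in a fixed finite dimension, and we have not tested the algorithms numerically.
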